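# Bandits with Hierarchical Rewards: The Product Method Is Minimax Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit rewards are often generated in stages, and it is natural to give each parameter of the reward distribution its own regression model. We determine the minimax regret of this approach, up to logarithmic factors, for every parametric family satisfying a mild continuity condition. The regret is governed by the width of the product method, which bounds each parameter separately and maximizes the mean over the resulting box. How accurately the mean itself can be estimated does not determine it. With generalized linear components, a zero-inflated reward has regret $d\sqrt T$. Adding noise to the zeros raises this to $\sqrt d\,T^{3/4}$. A second hidden gate, or a model of the mean alone, forces linear regret for exponentially many rounds.

## 1 Introduction

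In advertising, pricing and health care, a reward is usually the last step of a chain of events. A user first responds or does not, and a magnitude is then drawn. Distributional regression describes such data by choosing a family $P_\phi$ and fitting a separate function for each coordinate of $\phi$ [17]. Existing regret guarantees for such a model fall into two groups:

- **Mean-based** guarantees depend on the complexity of the resulting class of mean functions [8, 18].
- **Model-based** guarantees depend on the complexity of the resulting class of conditional distributions [9, 15, 19].

Both refer to the composed model. They do not say whether it is tractable when each component is.

Wei, Wan, Shi and Song [20] studied the zero-inflated (ZI) case. Their *product method* multiplies an upper bound on the probability of a non-zero reward by an upper bound on its magnitude. For generalized linear models (GLMs) they give a regret bound of order $d\sqrt T$, assuming that this probability and the feature covariances are bounded below. They observe empirically that the method beats an "integrated" baseline that fits only the mean. They also propose general hierarchical rewards, such as three levels of customer interest, for future study. We determine what the reward distribution contributes in that general setting.

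**Table 1.** Minimax regret up to logarithmic factors, for $d\ge C\log T$. Each entry is capped at $T$, or at $\bar pT$ in row A.

| Model | Reward | Components of eluder dimension $d$ | GLM components in $\mathbb R^d$ |
|---|---|---|---|
| A. Zero-inflated | $Y(\mu+\xi)$ | $d\sqrt{\bar pT}$ | $d\sqrt{\bar pT}$ |
| B. Noisy zeros | $Y\mu+\xi$ | $d^{3/4}T^{3/4}$ | $d^{1/2}T^{3/4}$ |
| C. Unknown baseline | $\mu_0+Y\mu+\xi$ | $d^{2/3}T^{5/6}$ | between $d^{1/3}T^{5/6}$ and $d^{2/3}T^{5/6}$ |
| D. Two hidden gates | $Y_1(\mu_1+Y_2\mu_2)+\xi$ | $T$ | $T$ |
| E. Mean only | $p\mu+\xi$ | $T$ | $T$ |
| F. $k$ separated gates | $\sum_{j\le k}Y_1\cdots Y_j\mu_j+\sigma\xi$ | $\sigma^{2k}d\sqrt T$ | $\sigma^{2k}d\sqrt T$ |

Here $Y\sim\mathrm{Bernoulli}(p)$, $Y_j\sim\mathrm{Bernoulli}(p_j)$ and $\xi\sim N(0,1)$ are independent, and only the reward is observed. Probabilities range over $[1/4,3/4]$, except that $p\in[0,\bar p]$ in A. Magnitudes range over $[0,1]$, except that $\mu_j\in[1/2,1]$ in F, where $\sigma\ge1$ is known. The rates are worst-case over the component classes, including the links.

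**Contributions.** First, we express the minimax regret for a general family through one finite-dimensional quantity, the *product modulus*. A version of the product method attains it. Second, we extend the upper bound to adversarial contexts. Third, we compute the modulus for the models in Table 1 and show that the same exponents of $T$ already occur for GLMs. Rows A and E have the same mean function, so using the ZI distribution can shorten learning exponentially.

**Related work.** The decision-estimation coefficient [9] describes the difficulty of a given model class, and optimistic likelihood methods [15, 19] assume an eluder-type condition on the whole class. Jia et al. [11] give worst-case bounds over classes of given eluder dimension, with dependence on the variance. Our hypothesis concerns only the components.

The closest lower bound we know is due to Chen et al. [3], who separate outcome feedback from per-step feedback exponentially. Hiding one good action behind a flat mean also appears in [4, 16]. Those are examples of the all-or-nothing effect in row E. We treat every family, including those in which the distribution partly reveals the hidden action.

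The modulus is inspired by Donoho and Liu [5]. The amplification of errors by $\sqrt d$ is familiar from misspecified models [6, 7, 12]. Our moment calculations follow the theory of mixture estimation [10, 21], where slow rates concern the mixing distribution while the mean remains easy to estimate. Li and Stoltz [14] study a different latent structure, with hidden Markov states and linear rewards.

## 2 Multi-Armed Bandits with Hierarchical Rewards

**Setup.** Let $\Phi=\Phi_1\times\dots\times\Phi_L$ be a product of closed subintervals of $[0,1]$. Let $\{P_\phi:\phi\in\Phi\}$ be a known family of reward laws with means $r(\phi)$. Write $H^2(\phi,v)=\int(\sqrt{dP_\phi}-\sqrt{dP_v})^2$. Our only assumption on the family is that, for some $\Lambda\ge1$,

$$|r(\phi)-r(v)|\vee H^2(\phi,v)\le\Lambda\|\phi-v\|_\infty. \tag{1}$$

Identifiability is not assumed.

The action set $\mathcal X$ is finite, of arbitrary size. The learner knows finite classes $\mathcal F_l$ of maps $\mathcal X\to\Phi_l$. For an unknown $f^*\in\mathcal F=\prod_l\mathcal F_l$, playing $x$ gives an independent draw from $P_{f^*(x)}$. For $T\ge2$ the regret is

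$$\mathcal R(T)=\mathbb E\sum_{t\le T}\Big[\max_xr(f^*(x))-r(f^*(x_t))\Big].$$

Put $\tau=1/(\Lambda T)$ and $J=\lceil\log_2(\Lambda T)\rceil$. An *$s$-eluder sequence* for a class $\mathcal G$, with center $g^*\in\mathcal G$, is a list of pairs $(x_i,g_i)\in\mathcal X\times\mathcal G$ satisfying

$$|g_i(x_i)-g^*(x_i)|>s,\qquad\sum_{j<i}(g_i(x_j)-g^*(x_j))^2\le s^2.$$

The class has *eluder dimension at most $d$* if no such sequence with $s\ge\tau$ is longer than $d$. This is the centered version [13] of the definition in [18].

Let $\mathcal R^*(T,d)$ be the supremum of $\inf_{\text{policy}}\max_{f^*}\mathcal R(T)$ over all action sets and all component classes of eluder dimension at most $d$.

**The naive approach and its limitation.** Each component alone is easy to learn, and the mean of any one action can be estimated by averaging. One might therefore expect regret $\mathrm{poly}(d)\sqrt T$ from fitting the mean. The difficulty is cancellation. Errors in two components can offset each other at every action played so far and still add up at a new action.

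### 2.1 The product method and its modulus

Define the uncertainty in coordinate $l$ at Hellinger radius $\epsilon$ by

$$\delta_l(v,\epsilon)=\sup\{|\psi_l-v_l|:\psi\in\Phi,\ H(\psi,v)\le\epsilon\}.$$

The **product modulus** is

$$\omega(\epsilon,A)=\sup\big\{r(\phi)-r(v):\ v,\phi\in\Phi,\ |\phi_l-v_l|\le A\,\delta_l(v,\epsilon)\text{ for all }l\big\}.$$

It is nondecreasing in both arguments. The Donoho–Liu modulus maximizes over the Hellinger ball itself. The product modulus maximizes over an enclosing box, dilated by $A$, and so takes no advantage of cancellation.

**Lemma 2.1.** Let $\ell=L\log(2\Lambda T^{10})$ and $\epsilon_m=2\sqrt{\ell/m}$. There is an estimator $\hat\phi$, based on $m\le T$ independent draws from $P_v$, such that $H(\hat\phi,v)\le\epsilon_m$ with probability at least $1-2T^{-3}$, for every $v\in\Phi$.

**Algorithm 1 (product UCB).** Start with $\mathcal G_l=\mathcal F_l$ and repeat the following phase until round $T$.

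1. Choose $x\in\mathcal X$ and $f\in\prod_l\mathcal G_l$ to maximize $r(f(x))$.
2. Play $x$ repeatedly. After the $m$-th draw of this phase, compute $\hat\phi$. Let $I_l$ be the smallest closed interval containing $\{\psi_l:H(\psi,\hat\phi)\le\epsilon_m\}$.
3. Stop when $\operatorname{dist}(f_l(x),I_l)>\tau\vee2\sqrt d\,|I_l|$ for some $l$. For every $l$, delete from $\mathcal G_l$ the functions whose value at $x$ is outside $I_l$.

If a class becomes empty, play arbitrarily. When $r=p\mu$, step 1 multiplies the upper bounds on $p$ and $\mu$, as in [20].

## 3 Contextual Bandits with Hierarchical Rewards

Now $\mathcal X$ is any set of context–action pairs. In round $t$ an adversary, knowing the past, offers a finite set $\mathcal A_t\subset\mathcal X$. Regret is measured against the best element of $\mathcal A_t$.

An action may never recur, so we pool observations through the likelihood. Densities exist because (1) makes the family separable. Put $\beta=\log(|\mathcal F|T)$.

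**Algorithm 2 (contextual product UCB).** In each round $t$:

1. Let $\mathcal C_t$ consist of those $f\in\mathcal F$ whose likelihood on the past data is at least $e^{-\beta}$ times the maximum.
2. Let $I_l(x)$ be the convex hull of $\{f_l(x):f\in\mathcal C_t\}$.
3. Play an $x\in\mathcal A_t$ maximizing $\max\{r(\phi):\phi\in\prod_lI_l(x)\}$.

Its analysis uses

$$\bar\delta_l(v,\epsilon)=\sup_{\psi\in\Phi}\frac{|\psi_l-v_l|}{1\vee(H(\psi,v)/\epsilon)}.$$

Define $\bar\omega$ as $\omega$, with $\bar\delta_l$ in place of $\delta_l$. The two moduli agree whenever $\delta_l(v,\epsilon)/\epsilon$ is nonincreasing in $\epsilon$ for all $v$ and $l$.

## 4 Theory

### 4.1 Regret bounds for multi-armed bandits

**Theorem 4.1.** There are $c,C>0$, depending only on $L$, such that every family satisfying (1) and every $d\ge C\log T$ obey

$$\frac18\max_{t\le T}\,t\,\omega\Big(c\sqrt{\tfrac dt},\,c\sqrt d\Big)\ \le\ \mathcal R^*(T,d)\ \le\ \sum_{t=1}^T\omega\Big(C\log(\Lambda T)\sqrt{\tfrac dt},\,6\sqrt d\Big)+3\Lambda.$$

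Algorithm 1 achieves the upper bound for every $d\ge1$. The lower bound holds with $\log|\mathcal F|\le Cd$.

Any nonnegative sequence satisfies $\sum_{t\le T}a_t\le\log(eT)\max_t ta_t$. The two sides therefore agree up to constants and logarithms, inside and outside $\omega$. Neither involves the number of actions.

**Corollary 4.2.** If $\omega(0,1)>0$, then $\mathcal R^*(T,d)\ge T\omega(0,1)/8$ for all $2\le T\le e^{d/C}$.

The hypothesis holds, for example, when two parameters give the same reward law but combining their coordinates gives a larger mean. In that case simple components do not prevent an exponentially long period of linear regret.

### 4.2 Regret bounds for contextual bandits

**Theorem 4.3.** If every $\mathcal F_l$ has eluder dimension at most $d$, where $d\ge1$, then Algorithm 2 satisfies

$$\mathcal R(T)\le\sum_{t=1}^T\bar\omega\Big(\sqrt{2LJ\beta/t},\,4\sqrt d\Big)+7\Lambda LJd.$$

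Thus, when $\log|\mathcal F|=O(d)$ and $\bar\omega\asymp\omega$, adversarial contexts cost only logarithmic factors and the additive term.

## 5 Examples

From here on, constants may depend on $k$ and on the link constant $\kappa$ defined below. They do not depend on $d,T,\sigma$ or $\bar p$.

**General components.**

**Theorem 5.1.** For $A\ge1$ and $\epsilon>0$, both $\omega(\epsilon,A)$ and $\bar\omega(\epsilon,A)$ have the following orders.

| A | B | C | D, E | F |
|---|---|---|---|---|
| $\bar p\wedge A\epsilon\sqrt{\bar p}$ | $1\wedge A\epsilon^{1/2}$ | $1\wedge A\epsilon^{1/3}$ | $1$ | $1\wedge A\sigma^{2k}\epsilon$ |

Consequently $\mathcal R^*(T,d)$ is given by the third column of Table 1.

In model B, for instance, the first moment reveals only $p\mu$. Separating $p$ from $\mu$ requires the second moment and about $\mu^{-4}$ observations. Magnitudes near $T^{-1/4}$ then produce the exponent $3/4$.

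**Generalized linear components.** A GLM component has the form

$$\mathcal F_l=\{x\mapsto g_l(\theta^\top z_l(x)):\theta\in\Theta_l\},$$

with values in $\Phi_l$. The known features $z_l(x)$ and the set $\Theta_l$ lie in the Euclidean unit ball of $\mathbb R^d$. The known link $g\in C^2[-1,1]$ is *$\kappa$-regular* if $0<g'\le\kappa$ and $\max(g'\vee|g''|)\le\kappa\min g'$.

**Theorem 5.2.** There is $\kappa_0$, depending only on $k$, with the following property. For fixed $\kappa\ge\kappa_0$ and $d\ge64\log(2T)$, the worst-case minimax regret over GLM components with $\kappa$-regular links is given by the last column of Table 1. The upper bounds allow adversarial contexts, and the lower bounds use a fixed action set.

The hard links can be close to those used in practice.

**Proposition 5.3.** Every $C^2[-1,1]$-neighborhood of the logistic function contains a gate link with the following property. With the identity link for the magnitude and $d\ge C\log^C(2T)$, there are features for which every policy has worst-case regret at least $cT^{3/4}$ in model B and at least $cT$ in model E. The constants depend only on the link.

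For the same links, model A has regret $\widetilde O(d\sqrt T)$. Model E is what the integrated baseline of [20] assumes. Hence no polynomial guarantee for such a baseline follows from a correct mean, sub-Gaussian noise and derivative bounds on the links.

## 6 Discussion

**What remains open.** The GLM lower bounds are worst-case over regular links. They do not settle the exactly logistic gate, where analyticity may help. In row C the power of $d$ for GLMs is not determined. The algorithms search over function classes and are not claimed to be computationally efficient. Infinite-dimensional nuisance parameters are not covered.

**Broader implications.** Model D describes three levels of customer interest when the level is not recorded. Its regret is linear because two levels may have the same magnitude. Row F shows that separating the levels restores $\sqrt T$ regret, at a factor $\sigma^2$ for each hidden gate. More generally, the modulus is computed from the law of a single observation, so it can be evaluated before any features are chosen.

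## Impact Statement

This work is theoretical and uses no data.

## A Proofs of Lemmas

We use the standard inequalities $\mathrm{TV}\le H$, $H^2\le2\,\mathrm{TV}$, $H^2\le\mathrm{KL}\le\chi^2$ and $H^2(P^{\otimes m},Q^{\otimes m})\le mH^2(P,Q)$. The second shows that all six models satisfy (1), with $\Lambda$ depending only on $k$.

We also use Fano's inequality in the following form. Suppose two variables have mutual information $I$, and an event $E$ has probability at most $q<1$ under the product of their marginals. Then

$$\mathbb P(E)\le\frac{I+\log2}{\log(1/q)}. \tag{2}$$

**Proof of Lemma 2.1.** Maximize the likelihood over a grid in $\Phi$ of mesh $1/(\Lambda T^7)$ and size at most $(2\Lambda T^7)^L$. Some grid point $v_0$ has $H^2(v,v_0)\le T^{-7}$. The sample laws under $v$ and $v_0$ therefore differ by at most $T^{-3}$ in total variation.

Under $v_0$, apply Markov's inequality to the square root of the likelihood ratio. A fixed $\psi$ has likelihood at least that of $v_0$ with probability at most $e^{-mH^2(\psi,v_0)/2}$. A union bound gives $H(\hat\phi,v_0)\le\sqrt{2\ell/m}$ except with probability $T^{-3}$. Finally, $\sqrt{2\ell/m}+T^{-7/2}\le\epsilon_m$. ∎

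**Lemma A.1.** With probability at least $1-2/T$, for every $t$ we have $f^*\in\mathcal C_t$ and

$$\sum_{j<t}H^2(f(x_j),f^*(x_j))\le3\beta\qquad\text{for all }f\in\mathcal C_t.$$

*Proof.* Let $M_t(f)$ be the likelihood ratio of $f$ to $f^*$ before round $t$. Both $M_t(f)$ and

$$M_t(f)^{1/2}\exp\Big(\tfrac12\sum_{j<t}H^2(f(x_j),f^*(x_j))\Big)$$

are nonnegative supermartingales starting at one. By Ville's inequality and a union bound, all of them stay below $e^\beta$ with probability at least $1-2/T$. The first bound gives $f^*\in\mathcal C_t$. The second gives the displayed inequality, since $M_t(f)\ge e^{-\beta}$ on $\mathcal C_t$. ∎

**Lemma A.2.** Let $S,S'$ take values in $[0,B]$ and let $\sigma\ge1$. Let $P,P'$ be the laws of $S+\sigma\xi$ and $S'+\sigma\xi$.

1. For each $j$, $|\mathbb ES^j-\mathbb ES'^j|\le C_{j,B}\,\sigma^jH(P,P')$.
2. If $\mathbb P(S'=a)\ge1/4$, then
$$\mathrm{KL}(P\|P')\le4\sum_{j\ge1}\frac{[\mathbb E(S-a)^j-\mathbb E(S'-a)^j]^2}{\sigma^{2j}j!}.$$

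*Proof.* Let $\mathrm{He}_j$ be the monic Hermite polynomial. The function $F(y)=\sigma^j\mathrm{He}_j(y/\sigma)$ has mean $\mathbb ES^j$ under $P$ and second moment at most $C_{j,B}\sigma^{2j}$. The same holds for $S'$ under $P'$. Cauchy–Schwarz gives

$$|\mathbb E_PF-\mathbb E_{P'}F|\le H(P,P')\sqrt{2\mathbb E_PF^2+2\mathbb E_{P'}F^2},$$

which proves part 1.

For part 2, let $\varphi$ be the $N(a,\sigma^2)$ density. The density of $P'$ is at least $\varphi/4$. The density of $P$ is

$$\varphi(y)\sum_{j\ge0}\frac{\mathbb E(S-a)^j}{\sigma^jj!}\,\mathrm{He}_j\Big(\frac{y-a}\sigma\Big),$$

and likewise for $P'$. Bound KL by $\chi^2$ and use orthogonality. ∎

**Lemma A.3.** Let $\rho\in(0,1]$ in models B, C and F, and let $\rho=1$ in D and E. In each model there are a smooth curve $\gamma:[-1,1]\to\Phi$ and an index $l$ with the following properties.

1. The mean $r(\gamma(u))$ is constant, and $\mathrm{KL}(P_{\gamma(u)}\|P_{\gamma(u')})\le\eta^2(u-u')^2$. Here $\eta$ equals $C\rho^2$, $C\rho^3$, $0$, $0$ and $C\rho\sigma^{-2k}$ in models B to F respectively.
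2. Each coordinate is constant or has the form $g(\pm u)$ for a $C$-regular link $g$. Moreover $c\rho\le\gamma_l'\le C\rho$.
3. For $0\le b\le c$, the point $\gamma(u)+be_l$ lies in $\Phi$ and has mean at least $r(\gamma(u))+cb$.

*Proof.* **Step 1: explicit curves.** Take the following.

- In B and E: $p=2/(4+u)$ and $\mu=\rho(4+u)/8$, with $l$ the coordinate $\mu$.
- In C: $p=0.65+0.05u$, $\mu=\rho/(4\sqrt{p(1-p)})$ and $\mu_0=\rho/2-p\mu$, with $l$ the coordinate $\mu$.
- In D: $\mu_1=0$, $\mu_2=1$, $p_1=(4+u)/8$ and $p_2=2/(4+u)$, with $l$ the coordinate $p_1$.

Properties 2 and 3 are immediate. In D and E the reward law is constant along the curve. Write $S$ for the reward without its Gaussian noise. The first moment of $S$ is constant in B, and its first two moments are constant in C.

**Step 2: model F.** Here $S$ has an atom at zero and atoms at $a_j=\mu_1+\dots+\mu_j$, with positive weights $w_j$. The change of variables $\phi\mapsto(w,a)$ has a smooth inverse. Consider the moment map

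$$\phi\longmapsto\Big(\sum_jw_ja_j^i\Big)_{i=1}^{2k}.$$

It is injective, because a signed measure on at most $2k+1$ points with vanishing moments of orders $0,\dots,2k$ is zero. Its Jacobian is nonsingular, because a nonzero polynomial of degree at most $2k$ cannot vanish at zero and doubly at every $a_j$. By compactness the map is bi-Lipschitz on $\Phi$. Lemma A.2 then gives

$$\|\psi-v\|_\infty\le C\sigma^{2k}H(\psi,v). \tag{3}$$

Starting from an interior point, vary only the last moment. This defines a nonconstant analytic curve $\gamma_0$ in the interior of $\Phi$. After restricting and reparametrizing it, each coordinate is constant or has a nonvanishing derivative on $[-1,1]$, and some coordinate $l$ increases. Set $\gamma(u)=\gamma_0(\rho u)$. All partial derivatives of $r$ are at least $4^{-k}/2$, so properties 2 and 3 hold.

**Step 3: the divergence.** Suppose that the first $m-1$ moments of $S$ are constant along a fixed smooth curve. In part 2 of Lemma A.2, take for $a$ the atom at which the first gate is closed. Terms with $j<m$ vanish, and the $j$-th moment difference is at most $C^j|u-u'|$. Thus

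$$\mathrm{KL}\le C\sigma^{-2m}(u-u')^2.$$

In F, apply this to $\gamma_0$ with $m=2k$. In B and C, divide the reward by $\rho$ and apply it with $\sigma=1/\rho$ and $m=2,3$ respectively. ∎

## B Proofs of the Regret Upper Bounds

### B.1 Upper bound in Theorem 4.1

**Step 1: the good event.** Each phase uses fresh draws. There are at most $T$ phases and $T$ sample sizes, so all estimates satisfy Lemma 2.1 except with probability $2/T$. The exceptional event costs at most $2\Lambda$ in expected regret.

Work on its complement. In a phase with action $x$, put $v=f^*(x)$. Then

$$v_l\in I_l,\qquad|I_l|\le2\delta_l(v,2\epsilon_m).$$

In particular $f^*$ is never deleted.

**Step 2: the number of phases.** Let a completed phase $i$ use the pair $(x_i,f^i)$. Assign to it a coordinate $l$ that ended it, and the scale $s\in\{\tau,2\tau,\dots,2^{J-1}\tau\}$ for which

$$s<|f^i_l(x_i)-f^*_l(x_i)|\le2s.$$

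The stopping rule gives $|I_l|\le s/\sqrt d$. Every later choice $f$ therefore satisfies $|f_l(x_i)-f_l^*(x_i)|\le s/\sqrt d$.

Hence $d+1$ phases with the same pair $(l,s)$ would form an $s$-eluder sequence centered at $f_l^*$. So at most $LJd$ phases are completed, and there are at most $D=2LJd$ phases in total.

**Step 3: the cost of a round.** By optimism, each round of a phase costs at most $r(f(x))-r(v)$. If the phase continues after $m\ge1$ draws, then for all $l$,

$$|f_l(x)-v_l|\le(2\sqrt d+1)|I_l|+\tau\le6\sqrt d\,\delta_l(v,2\epsilon_m)+\tau.$$

Moving each coordinate of $f(x)$ toward $v$ by at most $\tau$ changes $r$ by at most $1/T$. The $n$-th round of a phase thus costs at most

$$\omega\big(6\sqrt{\ell/n},6\sqrt d\big)+1/T.$$

This also holds for $n=1$, since $H\le\sqrt2$ everywhere.

Sort all $T$ rounds by their position $n$ within a phase. The $t$-th has $n\ge t/D$. Summing and using $6\sqrt{\ell D}\le C\log(\Lambda T)\sqrt d$ proves the bound. ∎

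### B.2 Proof of Theorem 4.3

Work on the event of Lemma A.1. Put $v_t=f^*(x_t)$ and

$$e_{t,l}=\max_{f\in\mathcal C_t}|f_l(x_t)-v_{t,l}|.$$

Fix $\epsilon>0$. Call round $t$ *bad* if $e_{t,l}>\tau\vee4\sqrt d\,\bar\delta_l(v_t,\epsilon)$ for some $l$. By optimism and (1), any other round costs at most $\bar\omega(\epsilon,4\sqrt d)+1/T$.

**Step 1: counting bad rounds.** Fix $l$ and one of the $J$ dyadic scales $s$. Suppose that $n\ge1$ rounds are bad in coordinate $l$ and have $e_{t,l}\in(s,2s]$. For each of them let $f^t$ attain $e_{t,l}$. On these rounds $\bar\delta_l(v_t,\epsilon)\le s/(2\sqrt d)$. Summing over the earlier rounds $j$ of this group, Lemma A.1 gives

$$\sum_j(f^t_l(x_j)-v_{j,l})^2\le\frac{s^2}{4d}\Big(n+\frac{3\beta}{\epsilon^2}\Big). \tag{4}$$

We use the bucket argument of [18]. Process these rounds in order. Place $t$ in the first bucket over which the sum on the left of (4) is at most $s^2$, and open a new bucket if there is none.

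Each bucket is an $s$-eluder sequence, so at least $n/d$ buckets are opened. For the round that opens the last one, the left side of (4) is at least $(n/d-1)s^2$. It follows that $n\le4d/3+\beta/\epsilon^2$. There are therefore at most $LJ(2d+\beta/\epsilon^2)$ bad rounds.

**Step 2: summation.** For $t>4LJd$, take $\epsilon^2=2LJ\beta/t$. Fewer than $t$ rounds are then bad, so the $t$-th largest instantaneous regret is at most $\bar\omega(\epsilon,4\sqrt d)+1/T$. The largest $4LJd$ terms cost at most $\Lambda$ each, and the failure event costs at most $2\Lambda$. ∎

## C Proof of the Lower Bound in Theorem 4.1

Let $\epsilon=c\sqrt{d/T}$ and $A=c\sqrt d$. We first choose a small constant $c_1$, then a smaller $c$, and finally $C$ large enough that $A\ge1$ and $d\ge8$. All three depend only on $L$.

Fix $v,\phi\in\Phi$ with $|\phi_l-v_l|\le A\delta_l$, where $\delta_l=\delta_l(v,\epsilon)$, and suppose $G=r(\phi)-r(v)>0$. We construct classes forcing regret $TG/8$. Their eluder dimension is at most $d$ at every positive scale. The same construction can therefore be used for any horizon $t\le T$, which gives the maximum in the theorem.

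The definition implies that the actions in an eluder sequence are distinct. Its functions are also distinct, and differ from the center.

**Step 1: a large gain inside the Hellinger ball.** Suppose some $\psi$ has $H(\psi,v)\le\epsilon$ and $r(\psi)\ge r(v)+G/2$. Use $d$ actions, one with parameter $\psi$ and the others with parameter $v$. The component classes have eluder dimension at most $d$.

If all actions had parameter $v$, some action $i$ would be played at most $n=\lfloor4T/d\rfloor$ times with probability at least $3/4$. This event depends on only the first $n$ rewards of action $i$. Giving that action parameter $\psi$ changes its probability by at most $\sqrt n\,\epsilon\le2c\le1/4$. The regret is then at least $\frac12\cdot\frac T2\cdot\frac G2$.

We may now assume that

$$r(\psi)\le r(\phi)-G/2\qquad\text{whenever }H(\psi,v)\le\epsilon. \tag{5}$$

**Step 2: a random class.** Put $\psi^0=v$. For each $l\ge1$, choose $\psi^l$ with $H(\psi^l,v)\le\epsilon$ and $|\psi^l_l-v_l|\ge\delta_l/2$.

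Let $N=\lceil e^{c_1d}\rceil$ and $\mathcal X=\{1,\dots,N\}$. Draw labels $K_{ix}$ independently and uniformly from $\{0,\dots,L\}$, and define

$$f^i(x)=\psi^{K_{ix}}\quad(x\ne i),\qquad f^i(i)=\phi.$$

Let $\mathcal F_l=\{f_l^i:i\le N\}$.

**Step 3: each component is simple.** If $\delta_l=0$, then $\mathcal F_l$ is a singleton. Otherwise, let $m=\lfloor d/2\rfloor$ and suppose that $\mathcal F_l$ has an $s$-eluder sequence of length $2m$. All values lie within $A\delta_l$ of $v_l$, so $s<2A\delta_l$.

Evaluate the last $m$ functions at the first $m$ actions. The squared differences from the center sum to at most $ms^2<4mA^2\delta_l^2$. Fewer than $64mA^2$ of these $m^2$ entries can therefore differ from the center by $\delta_l/4$ or more.

Now fix a center row, $m$ other rows and $m$ columns, and condition on the center row. At least $m(m-1)$ entries of the block are off the diagonal, and they are independent. Each differs from the center by at least $\delta_l/4$ with probability at least $1/(L+1)$, because one of $v_l$ and $\psi_l^l$ does.

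Put $M=m(m-1)/(L+1)$. For small $c$ we have $64mA^2\le M/2$, so Chernoff's inequality bounds the probability of the preceding event by $e^{-M/8}$. The union over all choices has probability at most

$$LN^{2m+1}e^{-M/8}<1$$

when $c_1$ is small and $d$ is large. Fix labels for which every component has eluder dimension at most $d$.

**Step 4: the good action stays hidden.** Draw $i$ uniformly and let $f^*=f^i$. Consider an auxiliary problem in which action $i$ has parameter $\psi^{K_{ii}}$ in place of $\phi$. The event $E$ that action $i$ is ever played has the same probability in both problems.

Let $Q$ be the average of $P_{\psi^0},\dots,P_{\psi^L}$. Then $dP_{\psi^j}/dQ\le L+1$, and $H^2(P_{\psi^j},Q)\le4\epsilon^2$ by convexity. Hence

$$\mathrm{KL}(P_{\psi^j}\|Q)\le\chi^2(P_{\psi^j}\|Q)\le(1+\sqrt{L+1})^2H^2(P_{\psi^j},Q)\le16(L+1)\epsilon^2.$$

By the chain rule, the mutual information between $i$ and the auxiliary history is at most $16(L+1)c^2d\le\frac18\log N$.

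If $i$ were independent of the history, $E$ would have probability at most $T/N$. For large $C$ we have $N\ge\max(T^2,2^8)$, so (2) gives $\mathbb P(E)\le1/2$. By (5), every round costs at least $G/2$ outside $E$. The regret is at least $TG/4$.

Taking the supremum over $(v,\phi)$ completes the proof. Corollary 4.2 follows from the monotonicity of $\omega$. ∎

## D Proof of Theorem 5.1

Since $\omega\le\bar\omega$, it suffices to bound $\bar\omega$ above and $\omega$ below. Unprimed parameters belong to $v$. Primed parameters belong to a second point, $\Delta$ denotes their difference, and $H$ is their Hellinger distance.

**Step 1: upper bounds for A, D, E and F.** In A, restricting the Hellinger integral to non-zero rewards gives

$$H^2\ge p+p'-2\sqrt{pp'}\,e^{-(\Delta\mu)^2/8}\ge\max\big\{(\sqrt p-\sqrt{p'})^2,\ p(1-e^{-(\Delta\mu)^2/4})\big\}.$$

Thus $|\Delta p|\le2\sqrt{\bar p}\,H$ and $p|\Delta\mu|\le3\sqrt{\bar p}\,H$. Since $|\Delta r|\le|\Delta p|+p|\Delta\mu|$, we get $\bar\omega\le\bar p\wedge5A\epsilon\sqrt{\bar p}$.

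The bounds for D and E are trivial, and the bound for F follows from (3).

**Step 2: upper bounds for B and C.** Let $m=2$ in B and $m=3$ in C. Define

$$(U,V)=(p\mu,\ p\mu^2)\ \text{ in B},\qquad(U,V)=\big(p(1-p)\mu^2,\ p(1-p)(1-2p)\mu^3\big)\ \text{ in C}.$$

These are polynomials in the first $m$ moments of $S$. Lemma A.2 gives $|\Delta U|+|\Delta V|\le CH$.

Suppose first that $\max(\mu,\mu')=1$. We claim that

$$|\Delta p|+|\Delta\mu|\le C(|\Delta U|+|\Delta V|).$$

If $\min(\mu,\mu')\le1/2$, then $|\Delta V|\ge1/16$ in B and $|\Delta U|\ge1/16$ in C, which suffices. Otherwise use the inverse maps, which are smooth on the convex hull of the relevant range. They are $\mu=V/U$ and $p=U^2/V$ in B. In C they are $\mu=\sqrt{4U+V^2/U^2}$ and $1-2p=V/(U\mu)$.

For general $M=\max(\mu,\mu')>0$, divide the magnitudes by $M$. This yields

$$M|\Delta p|+|\Delta\mu|\le\min\{2M,\ CH/M^{m-1}\}\le CH^{1/m}.$$

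The final bound is trivial if $M=0$. In C, the first moment then gives $|\Delta\mu_0|\le CH^{1/3}$.

Hence $\bar\delta_\mu$, $\mu\bar\delta_p$ and, in C, $\bar\delta_{\mu_0}$ are at most $C\epsilon^{1/m}$. The bound follows from $|\Delta r|\le|\Delta\mu_0|+|\Delta\mu|+\mu|\Delta p|$.

**Step 3: lower bounds.** In B to F, use Lemma A.3 with the largest admissible $\rho$ for which $\eta\le\epsilon$. At $v=\gamma(0)$ we have $\delta_l(v,\epsilon)\ge c\rho$. Property 3 then gives $\omega(\epsilon,A)\ge c(1\wedge A\rho)$.

In A use the curve

$$\mu=1,\qquad p=\bar p(2+\rho u)/4. \tag{6}$$

The Bernoulli $\chi^2$ bound gives $\mathrm{KL}\le\bar p\rho^2(u-u')^2$. With $\rho=1\wedge\epsilon/\sqrt{\bar p}$, we get $\omega(\epsilon,A)\ge\bar p(1\wedge A\rho)/4$.

Substitution into Theorem 4.1 gives the rates. ∎

## E Proofs for Generalized Linear Models

### E.1 Lower bounds

**Lemma E.1.** Let $\gamma:[-1,1]\to\Phi$ satisfy, for all $|u|,|u'|\le1/2$,

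$$\mathrm{KL}(P_{\gamma(u)}\|P_{\gamma(u')})\le\eta^2(u-u')^2,\qquad r(\gamma(u))\le r(\gamma(1))-\lambda.$$

Let actions $x$ and parameters $\theta$ range over $\{\pm d^{-1/2}\}^d$, with $f^*(x)=\gamma(\theta^\top x)$. If $d\ge64\log(2T)$ and $\eta^2T\le d^2/128$, then every policy has regret at least $\lambda T/2$ for some $\theta$.

*Proof.* Draw $\theta$ uniformly. Let $E$ be the event that some played action has $|\theta^\top x_t|>1/2$. Its probability is unchanged if rewards are generated after clipping $\theta^\top x_t$ to $[-1/2,1/2]$. Let $\mathcal H$ be the history in this clipped problem.

Flipping one coordinate of $\theta$ changes each predictor by at most $2/d$. The KL divergence between the two laws of $\mathcal H$ is therefore at most $4\eta^2T/d^2$. Independence of the coordinates and convexity of KL give

$$I(\theta;\mathcal H)\le\sum_{i=1}^dI(\theta_i;\mathcal H\mid\theta_{-i})\le\frac{2\eta^2T}d\le\frac d{64}.$$

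If $\theta$ and $\mathcal H$ were independent, Hoeffding's inequality would give $\mathbb P(E)\le2Te^{-d/8}\le e^{-d/16}$. By (2), $\mathbb P(E)\le1/2$. Outside $E$, each round loses at least $\lambda$ against $x=\theta$. ∎

**Lower bounds in Theorem 5.2.** In B to F, add $c\rho(u-1/2)_+^3$ to coordinate $l$ of the curve in Lemma A.3. The curve is unchanged on $[-1/2,1/2]$, its links remain $\kappa_0$-regular, and $\lambda\ge c'\rho$. Each coordinate of $\gamma(\theta^\top x)$ is a GLM with feature $\pm x$, or with parameter zero if it is constant.

Choose the largest admissible $\rho$ with $\eta^2T\le d^2/128$. Up to constants and a cap at one, it equals

$$(d^2/T)^{1/4},\qquad(d^2/T)^{1/6},\qquad1,\qquad1,\qquad\sigma^{2k}d/\sqrt T$$

in models B to F. Lemma E.1 gives regret at least $c\rho T$.

In A, use (6). It has $\eta=\rho\sqrt{\bar p}$ and $\lambda=\bar p\rho/8$, and we take $\rho=1\wedge d/\sqrt{128\bar pT}$. ∎

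**Proof of Proposition 5.3.** Let $Q$ be a Taylor polynomial of $1+e^{-u}$ of large degree $n$, and let $\zeta>0$ be small. Then

$$h(u)=\frac{1+\zeta(u-1/2)_+^3}{Q(u)}$$

is as close to the logistic function in $C^2[-1,1]$ as desired. It has positive derivative and takes values in $[1/4,3/4]$.

Apply Lemma E.1 in dimension $d_0=\lceil64\log(2T)\rceil$ to the curve $p=h(u)$, $\mu=\rho Q(u)$. The magnitude $\rho Q(\theta^\top x)$ is linear in the features $(x^{\otimes j})_{j=0}^n/\sqrt{n+1}$, which have unit norm and dimension at most $(n+1)d_0^n$. For $\rho$ below a constant depending on $Q$, its parameter vector has norm at most one and $\mu\in[0,1]$.

On $[-1/2,1/2]$ we have $p\mu=\rho$, so $\lambda=\zeta\rho/8$. In E, $\eta=0$ and we take $\rho$ constant. In B, Step 3 of Lemma A.3 gives $\eta\le C\rho^2$, and we take $\rho=cT^{-1/4}$. ∎

### E.2 Upper bounds in Theorem 5.2

**Step 1: reduction to finite classes.** Replace each $\Theta_l$ by a $T^{-4}$-net contained in it. By (1), moving the true parameters to the net changes the law of the whole interaction by $O(1/T)$ in total variation, and the regret by $O(1)$. We may thus assume that the classes are finite, with $\beta=O(d\log T)$.

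Russo and Van Roy [18] show that a GLM class on the unit ball, whose link has derivative at most $\kappa$ and derivative ratio at most $\kappa$, has eluder dimension $O(\kappa^2d\log(2\kappa/\tau))$ at cutoff $\tau$. Their definition dominates the centered one. Theorems 4.3 and 5.1 now give every upper bound except that of row B.

**Step 2: an extra constraint for model B.** Let $w_j$ be the gate feature of the action played in round $j$, and let $R_j$ be its reward. For a candidate $f$ with values $(p_j',\mu_j')$, put

$$Z_t(f)=\sum_{j<t}(R_j^2-1-p_j'\mu_j'^2)\,w_j.$$

At $f^*$ this is a martingale whose increments have $L^q$ norm at most $Cq$. For $q\ge2$, Burkholder's inequality in Hilbert space [2] bounds the $L^q$ norm of a martingale by $q-1$ times that of its square function. Take $q=2\vee\log T$ and apply Doob's and Markov's inequalities. With probability at least $1-1/T$,

$$\max_{t\le T}\|Z_t(f^*)\|\le B:=C\sqrt T\log^2(2T).$$

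Run Algorithm 2 with $\mathcal C_t$ restricted to candidates satisfying $\|Z_t(f)\|\le B$, playing arbitrarily if none remains. Work on this event and that of Lemma A.1.

**Step 3: the accuracy of the remaining candidates.** Let $(p_j,\mu_j)$ be the true values, and put $a_j=p_j\mu_j$ and $a_j'=p_j'\mu_j'$. All sums below are over $j<t$. Lemmas A.1 and A.2 give $\sum(\Delta a_j)^2\le C\beta$.

Let $h$ be the gate link, and put $y_j=(\max h')(\theta'-\theta^*)^\top w_j$. Then $y_j$ has the sign of $\Delta p_j$, and $|\Delta p_j|\le|y_j|\le\kappa|\Delta p_j|$. Since $\|Z_t(f)-Z_t(f^*)\|\le2B$,

$$\sum\Big(\frac{a_j^2\,\Delta p_j}{p_jp_j'}-\frac{a_j'^2-a_j^2}{p_j'}\Big)y_j=\sum(p_j\mu_j^2-p_j'\mu_j'^2)\,y_j\le4\kappa B.$$

Consequently

$$\sum a_j^2(\Delta p_j)^2\le4\kappa B+4\kappa\sum\big(2a_j|\Delta a_j|+(\Delta a_j)^2\big)|\Delta p_j|.$$

The arithmetic–geometric mean inequality gives $\sum a_j^2(\Delta p_j)^2\le C(B+\beta)$. Using $\mu_j\le4a_j$ and $p_j'\Delta\mu_j=\Delta a_j-\mu_j\Delta p_j$, we obtain

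$$\sum\big[(\Delta\mu_j)^2+\mu_j^2(\Delta p_j)^2\big]\le C(B+\beta). \tag{7}$$

**Step 4: summation.** With $e_{t,l}$ as in Appendix B.2, the regret of round $t$ is at most $e_{t,\mu}+\mu_te_{t,p}$. Let $z_j$ be the magnitude feature when bounding the first term, and $\mu_jw_j$ when bounding the second. Put $V_t=I+\sum_{j<t}z_jz_j^\top$.

By (7) and the regularity of the links, each term is at most $C\sqrt{B+\beta}\,\|z_t\|_{V_t^{-1}}$. The elliptical potential lemma [1] states that

$$\sum_{t\le T}\|z_t\|_{V_t^{-1}}^2\le2d\log(1+T)$$

for vectors of norm at most one. Cauchy–Schwarz now gives

$$\mathcal R(T)=\widetilde O\Big(\sqrt{dT(\sqrt T+d)}\Big).$$

This is $\widetilde O(\sqrt d\,T^{3/4})$ when $d^2\le T$. Otherwise the trivial bound $T$ is the claimed rate. ∎
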